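# Unconditional Lower Bounds for Minimizing the Worst-case Surplus in Double-layered Food Packing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how far the algorithms of Karuno, Nagamochi and Wang for upright and diagonal double-layered food packing systems can be improved over a series of operations. With $n$ slots and target weight $T$, their algorithms minimize the surplus of one package in $O(nT)$ time. We let an adversary feed each slot from a known finite set of integer weights, which may depend on the slot. An on-line rule is measured by the largest surplus it ever produces, and the durations of items are not restricted. For the diagonal type, the known algorithm is an optimal rule. For the upright type it is not, and optimality has an exponential price. Without any complexity hypothesis, we prove that every deterministic optimal rule needs $T^{\Omega(n)}$ worst-case time for one operation, for each sufficiently large fixed $n$. It needs $2^{\Omega(n)}$ time even if $T$ is polynomial in $n$ and the weights fed to each slot differ by at most one. Both bounds are tight up to the constant in the exponent. Under the latter restrictions, deciding whether a system can be started so that all its packages weigh exactly $T$ is EXPTIME-complete for the upright type, but coNP-complete for the diagonal type. We also give a randomly fed upright system with five slots in which a change of tie-breaking alone raises the long-run rate of exact packages from 0% to 100%.

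**Key words**: Food Packing Systems, On-line Algorithms, Constructional Constraints of Slots, Dynamic Programming, Lower Bounds, EXPTIME-completeness.

## 1. Introduction

We consider automatic combination weighers with two layers of hoppers. Such a system has $n$ slots, each made of a weighing hopper and a booster below it, and every hopper holds one item. At each operation, the system releases items of total weight at least a target $T$, and the emptied hoppers are refilled. An *upright* system can release the upper item of a slot only together with the lower one. A *diagonal* system can release either item, but not both.

Karuno, Nagamochi and Wang⁽¹⁾ gave $O(nT)$ time algorithms Lexico_FDP(U) and Lexico_FDP(D) for the two types. These minimize the weight of the current package, and break ties by maximizing the total duration in hoppers of its items. For one operation the two types look alike, since a slot offers three choices in both. However, a choice also determines which items remain for later packages.

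We therefore ask for the smallest surplus that can be guaranteed for *every* package in a series. Each slot has its own set of possible weights, since the feeders of an actual weigher can be given different set points⁽²⁾. Under this criterion, a short argument shows that Lexico_FDP(D) cannot be improved.

Then we turn to our main results, which concern the upright type. Here Lexico_FDP(U) can be improved, but no deterministic pseudo-polynomial time rule is optimal. The worst-case time for one optimal operation is $T^{\Theta(n)}$ for each large fixed $n$. It is $2^{\Theta(n)}$ when $T$ is polynomial in $n$ and every feeder is accurate to within one unit. The cause is that the upper item of an upright slot is known before it can be released alone. This lets the system store information in the hoppers, although an adversary chooses all the weights.

Earlier studies have treated single-layered systems⁽³⁾, the choice of set points⁽²⁾, and simulations of both double-layered types⁽⁴⁾. One operation is a multiple-choice knapsack problem, for which faster algorithms have recently been found for small weights⁽⁵⁾⁽⁶⁾. We know of no earlier unconditional superpolynomial lower bound for a food packing problem. Our use of alternation⁽⁷⁾ follows the lower bounds for formula games⁽⁸⁾ and for games with a fixed number of pebbles⁽⁹⁾. Exponential lower bounds are also known for controlling queueing networks⁽¹⁰⁾. Countdown games⁽¹¹⁾ ask for an exact sum and are EXPTIME-complete, but unlike our problem they are solvable in pseudo-polynomial time.

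## 2. Problem Description

### 2.1. Slots and Feeders

An *instance* consists of an integer $T$ and nonempty finite sets $W_1,\dots,W_n$ of positive integers. A *configuration* $X$ specifies, for each slot $i$, the weight $b_i\in W_i$ in its booster and the weight $w_i\in W_i$ in its weighing hopper. A slot is *touched* if it releases an item. It then changes as follows, where each $*$ is a new weight from $W_i$.

| Released from $(b_i,w_i)$ | Allowed in | Next contents |
|---|---|---|
| $b_i$ only | both types | $(w_i,*)$ |
| $b_i$ and $w_i$ | upright type | $(*,*)$ |
| $w_i$ only | diagonal type | $(b_i,*)$ |

A *package* is an allowed choice of items with total weight at least $T$. Its *surplus* is its weight minus $T$, and it is *exact* if the surplus is zero. We assume that all weights are less than $T$ and that $\sum_i\min W_i\ge T$. Thus a package always exists.

### 2.2. Formulations

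A *rule* chooses each package from the instance and the history so far. The *feed* is an adversary who then chooses the new weights. The *cost* of a rule from an initial configuration $X$ is the largest surplus that any feed can make it produce in an infinite series of operations.

Let $V(X)$ be the minimum cost from $X$. A rule is *optimal* if it attains $V(X)$ from every $X$. A configuration is *$\delta$-safe* if $V(X)\le\delta$, and *safe* if $V(X)=0$. We consider the following decision problems.

**SUSTAIN_U (for Upright Type), SUSTAIN_D (for Diagonal Type)**
Given an instance, decide whether it has a safe configuration.

All input numbers are written in unary. In the lower bounds, time is counted on a multitape Turing machine. An instance is *narrow* if $T\le(60n)^{15}$ and each $W_i$ consists of one integer or two consecutive integers.

## 3. Dynamic Programming

Let $\Gamma=\prod_i|W_i|^2$ be the number of configurations. The optimal cost $V_j(X)$ over $j$ operations satisfies $V_0(X)=0$ and

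$$V_{j+1}(X)=\min_{I}\ \max\Big\{\text{surplus of }I,\ \max_{X'}V_j(X')\Big\},\tag{1}$$

where $I$ ranges over the packages of $X$, and $X'$ over the configurations that can follow $I$.

For any $\delta$, the sets $\{X\mid V_j(X)\le\delta\}$ decrease with $j$, and each determines the next. Hence $V_{\Gamma+1}=V_\Gamma$. Choosing a minimizer in Eq. (1) with $j=\Gamma$ at every operation keeps all surpluses at most $V_\Gamma(X)$. Therefore $V=V_\Gamma$. Since $\Gamma\le T^{2n}$, and $\Gamma\le4^n$ for narrow instances, we have the following.

**Lemma 1** *For both types, $V$ and an optimal rule can be computed in $T^{O(n)}$ time, and in $2^{O(n)}$ time for narrow instances. From a configuration that is not safe, the feed can force an inexact package within $\Gamma$ operations.*

For the diagonal type, this computation is unnecessary. Let $\Delta$ be the maximum, over all configurations, of the minimum surplus of a package.

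**Theorem 1** *For the diagonal type, $V(X)=\Delta$ for every $X$, and the feed can force a surplus of at least $\Delta$ within $2n+1$ operations. In particular, Lexico_FDP(D) is an optimal rule.*

*Proof.* A rule that minimizes each surplus has cost at most $\Delta$. Conversely, fix a configuration $Y$ attaining $\Delta$, and always feed slot $i$ with the weight in booster $i$ of $Y$. One of the first $2n+1$ packages contains none of the $2n$ initial items. It has at most one item from each slot, so its weight is that of a package made from the boosters of $Y$. ■

Safety also has a meaning for random weights. The *accomplished rate*⁽¹⁾ is the fraction of exact packages.

**Lemma 2** *Let the new weights of each slot $i$ be drawn independently from a fixed distribution with support $W_i$. For either type and any initial configuration, some rule has an accomplished rate tending to 100% almost surely if and only if a safe configuration exists.*

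*Proof.* Suppose that a safe configuration exists. For the diagonal type, all configurations are then safe. An upright system can empty all its hoppers repeatedly until a safe configuration appears.

Suppose that none exists. In each block of $\Gamma$ operations, the random weights follow the forcing strategy of Lemma 1 with conditional probability at least some fixed $\eta>0$. Thus the lower limit of the fraction of inexact packages is almost surely at least $\eta/\Gamma$. ■

## 4. Lower Bounds for Upright Type

We first choose weights that allow only prescribed packages. We then use these packages to move marks between slots, and finally to run a program.

### 4.1. Prescribing the Packages

Fix an integer $r\ge1$, and put $\delta=3(r-1)$ and $D=6\delta+1$. A package is *acceptable* if its surplus is at most $\delta$. For $r=1$, this means exact.

We start with *data slots* $1,\dots,\nu$ of two kinds. An item in a *switch slot* has a value in $\{0,1\}$, and an item in a *register slot* has a value in $\{0,\dots,r-1\}$.

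A *pattern* $(P,Q,E,F)$ consists of disjoint sets $P,Q$ of data slots with $|P|+2|Q|\le15$, and integers $E,F$ with $0\le E\le15$ and $|F|\le\delta$. A set of data items *fits* the pattern if the following conditions hold.

- It has one item from each slot of $P$, two from each slot of $Q$, and no others.
- Its switch values sum to $E$.
- Its register values sum to a number in $[F,F+\delta]$.

Let a nonempty list of patterns be given. To identify slots from a total weight, we use the standard power-sum construction of a set with distinct sums (cf. Bose and Chowla⁽¹²⁾). Take a prime $p$ with $\max\{15,\nu\}<p\le2\max\{15,\nu\}$, and put

$$\sigma(i)=16\sum_{j=1}^{15}(15p)^{j-1}(i^j\bmod p)\qquad(0\le i\le\nu),\tag{2}$$

$$K=16(15p)^{15},\qquad L=75K,\qquad T=D(16L+4K).\tag{3}$$

The weights are as follows.

- An item of value $e$ in switch slot $i$ weighs $D(L+\sigma(i)+e)$.
- An item of value $v$ in register slot $i$ weighs $D(L+\sigma(i))+v$.
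- There are at least 15 *filler slots*, whose items weigh $DL$. They all have index $0$.
- Each pattern has a *key slot*, whose items weigh $D(L+4K-\tau)-F$, where $\tau=\sum_{i\in P}\sigma(i)+2\sum_{i\in Q}\sigma(i)+E$.

**Lemma 3** *A set of items has weight in $[T,T+\delta]$ if and only if it has 16 items and consists of one key item, data items fitting the pattern of that key, and filler items.*

*Proof.* Adding any 15 of the numbers $\sigma(i)/16$, with repetitions allowed, causes no carry in base $15p$. Hence the sum of $\sigma(i)+1$ over any 15 indices is less than $K$, and $0\le\tau<K$. It follows that a key item exceeds $DL$ by more than $3DK$ and less than $5DK$. Any other item exceeds $DL$ by a nonnegative amount less than $DK/15$.

Thus 15 items weigh less than $T$, and 17 items weigh more than $T+\delta$. Sixteen items are too light without a key, and too heavy with two or more keys.

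Consider one key and 15 other items. Let $\tau'$ be the sum of the numbers $\sigma(i)$ and the switch values of the 15 items, and let $\rho$ be the sum of their register values. The total weight is

$$T+D(\tau'-\tau)+(\rho-F).$$

Since $0\le\rho\le5\delta$, we have $-\delta\le\rho-F\le6\delta$. The weight therefore lies in $[T,T+\delta]$ exactly when $\tau'=\tau$ and $F\le\rho\le F+\delta$.

Modulo 16, the equation $\tau'=\tau$ says that the switch values sum to $E$. The remaining digits give the first 15 power sums of the 15 indices modulo $p$. By Newton's identities, these determine the multiset of indices. So $\tau'=\tau$ is equivalent to the first two conditions for fitting. ■

The instance satisfies the assumptions of Section 2.1, since it has at least 17 slots and all weights lie in $[DL,16DL/15)$. Also $T\le D(60n)^{15}$, so the instance is narrow when $r=1$. Keys and fillers are always available in boosters. We say that the system *applies* a pattern when it makes a corresponding package.

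### 4.2. Moving Marks

The following construction is for the upright type. The *head* of a data slot is the value in its booster. A switch slot is *mixed* if its two values differ, and *flat* otherwise. For each switch slot $i$ we include the *idle patterns* $(\emptyset,\{i\},0,0)$ and $(\emptyset,\{i\},2,0)$. One of them can be applied exactly when the slot is flat.

Some switch slots are called *places*. Each place has a *polarity* in $\{0,1\}$, and is *marked* when its head equals its polarity.

A *move* consists of a value $e\in\{0,1\}$ and disjoint sets In, Out and Clr of switch slots. The places in In have polarity $e$, and Out consists of places of polarity $1-e$. The move is *enabled* if all heads in In equal $e$. For every $O\subseteq\mathrm{Out}$, it contributes the pattern

$$P=\mathrm{In}\cup O,\qquad Q=\mathrm{Clr},\qquad E=e\,|\mathrm{In}\cup O|+|\mathrm{Clr}|,\qquad F=0.\tag{4}$$

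A feed is *alternating* if it makes every touched switch slot mixed, and makes every completely emptied place unmarked. Such a feed can still choose the head of any other completely emptied data slot.

**Lemma 4** *(a) The system can execute any enabled move in the following sense. It applies idle patterns in $\mathrm{Out}\cup\mathrm{Clr}$, either forever, or until it applies one pattern of the move which leaves all of Out marked.*

*(b) Suppose that the feed is alternating, and a pattern of a move is applied without touching a flat slot. Then the move was enabled, the places in $\mathrm{In}\cup\mathrm{Clr}$ are left unmarked, and no place outside Out becomes marked.*

*Proof.* A mixed slot of Clr contributes exactly 1 to the sum of values. By the upright constraint, a slot of $\mathrm{In}\cup O$ contributes its head. Hence, if all slots of Clr are mixed, the pattern of Eq. (4) can be applied exactly when all heads in $\mathrm{In}\cup O$ equal $e$. Releasing only the booster of a mixed slot reverses its head, whatever the feed does. This gives (b).

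For (a), apply idle patterns as long as $\mathrm{Out}\cup\mathrm{Clr}$ contains a flat slot. Then apply Eq. (4), where $O$ is the set of unmarked places in Out. ■

### 4.3. Running a Program

A *program* has bits, registers with values in $\{0,\dots,r-1\}$, and instructions $0,\dots,G-1$ that are repeated cyclically, where $G\ge2$. It is played by a *player* and an *opponent*. Each instruction names two distinct bits $\alpha,\beta$, whose current values we denote by $a,b$. Every bit is named at least once. There are four kinds of instructions.

- *Choice.* A relation $R$ on $\{0,1\}^2$ is given. The player replaces $(a,b)$ by a related pair $(a',b')$, and loses if there is none.
- *Input.* The opponent overwrites $\alpha$.
- *Load.* The opponent overwrites a specified register.
- *Audit.* Two or three distinct registers and integers $0<C(a,b)<\delta$ are given. The player wins at once if the sum of these registers differs from $C(a,b)$.

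The player also wins every infinite play. Instruction 0 is a choice, and a *state* gives the values of all variables just before it. For an input, we let $R$ relate $(a,b)$ to $(0,b)$ and $(1,b)$. For a load or an audit, we let $R$ be the identity.

We translate a program into an instance. Each register has a register slot, and each bit $\alpha$ has two places $\alpha^0,\alpha^1$ of polarity 1. Instruction $g$ has five *control places*: a place $c_g$ of polarity 1 at *level* $2g$, and four places $d_g^{a'b'}$ of polarity 0 at level $2g+1$. Instructions are numbered modulo $G$, and levels modulo $2G$. Instruction $g$ has the following moves.

| Move | $e$ | In | Out | Clr |
|---|---|---|---|---|
| *read*, for each $((a,b),(a',b'))\in R$ | 1 | $c_g,\alpha^a,\beta^b$ | $d_g^{a'b'}$ | $\alpha^{1-a},\beta^{1-b}$ |
| *write*, for each $(a',b')$ | 0 | $d_g^{a'b'}$ | $c_{g+1},\alpha^{a'},\beta^{b'}$ | none |

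We make four additions.

**(A1)** An input $g$ has a switch slot $z_g$, which is not a place. It joins In in the read moves of $g$ with $a'=1$ and in the write moves of $g$ with $a'=0$. It joins Clr in the write moves of $g-1$.

**(A2)** For a load, the register slot joins $Q$ in the patterns of the read moves. Its two values always sum to a number in $[0,\delta]$, so this imposes no condition.

**(A3)** If the program has an audit, there are places $h_0,h_1$ of polarities $0,1$. For $e=0,1$ there is a move with $\mathrm{In}=\{h_e\}$, $\mathrm{Out}=\{h_{1-e}\}$ and $\mathrm{Clr}=\emptyset$. For each $(a,b)$, an audit $g$ has a *challenge* move with $e=1$, $\mathrm{In}=\{c_g,\alpha^a,\beta^b\}$, $\mathrm{Out}=\{h_0\}$ and $\mathrm{Clr}=\emptyset$. In its patterns the audited register slots join $P$, and each pattern is taken in two versions, with $F=C(a,b)+1$ and $F=C(a,b)-1-\delta$. The register condition of some version holds exactly when the audited heads do not sum to $C(a,b)$.

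**(A4)** If a read or write move has a control place of level $j$ in In, then all other control places of level $-j$ join Clr.

The sets of a move remain disjoint, because $-j\not\equiv j+1\pmod{2G}$. A read or write pattern has $|P|,|Q|\le5$, and a challenge pattern has $|P|\le7$ and $Q=\emptyset$. Thus Lemma 3 applies. The number of slots is linear in the number of instructions and registers. Addition (A4) serves to remove superfluous control marks, in the spirit of Dijkstra's self-stabilizing rings⁽¹³⁾.

For a state $M$, let $S(M)$ consist of $c_0$ and the places $\alpha^{M(\alpha)}$ for all bits $\alpha$. Consider a configuration whose register heads agree with $M$. It *covers* $M$ if all of $S(M)$ is marked. It *obeys* $M$ if every switch slot is mixed and no place outside $S(M)$ is marked.

**Lemma 5** *(a) If the player wins from $M$, every configuration covering $M$ is $\delta$-safe.*

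*(b) If the opponent wins from $M$, no configuration obeying $M$ is $\delta$-safe.*

*(c) If $r=1$, there are no registers, and the opponent wins from every state, then no configuration is safe.*

*Proof.* (a) The system follows the player's winning strategy. Before instruction $g$, it keeps $c_g$ and the places of the current bit values marked, and the register heads hold the current register values.

It executes the appropriate read move and then the write move, by Lemma 4(a). At an input, it regards the head of $z_g$ as the opponent's value $a'$, so both moves are enabled in turn. At a load, it regards the new register head as the opponent's value. The slots of other variables are not touched, and the invariant is restored.

If an audit fails, the system executes the challenge, and then passes a mark between $h_0$ and $h_1$ forever. All packages are acceptable, even if some execution never ends.

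(b) The feed is alternating, and maintains a play in which the opponent follows a winning strategy. The invariant before instruction $g$ is as follows.

- All switch slots are mixed, and the register heads agree with the play.
- Only $c_g$ and the places of the current bit values may be marked.
- If $g$ is an input, the head of $z_g$ is the opponent's next value.

No idle pattern applies. No challenge applies either, since a winning opponent passes every audit. By Lemma 4(b), an acceptable package must come from a read move of $g$, with the current $(a,b)$ and some related $(a',b')$. At a load, the feed now supplies the opponent's value as the new register head.

After this move, the four places of $\alpha$ and $\beta$ are unmarked, and $d_g^{a'b'}$ is the only control place that may be marked. So the next acceptable package must come from the write move for $(a',b')$. At an input, (A1) allows these two moves only if $a'$ was the head of $z_g$. If $g+1$ is an input, the write move empties $z_{g+1}$, and the feed supplies the opponent's next value as its head.

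Thus every two acceptable packages perform one legal instruction and restore the invariant. The play cannot continue forever, so neither can the acceptable packages.

(c) Suppose that some rule has cost zero from some configuration, and use an alternating feed. Each operation that touches a flat slot reduces the number of flat slots, so eventually no operation does. From then on, each operation is a read or write move, which unmarks at least one control place and marks at most one. The number of control marks is therefore eventually constant and positive. After that, each operation advances one control mark by one level and removes none.

Suppose that at least two control marks remain. Take one that advances infinitely often, and any other. Whenever either advances, the sum of their levels increases by one modulo $2G$. Hence one of them eventually advances while this sum is zero. By (A4), that move removes the other mark, a contradiction.

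So a single control mark goes around the program. In one complete round it touches every switch slot, including every control place by (A4). Thus all switch slots are mixed. Moreover, each instruction leaves at most one place marked for each of its two bits. After a complete round ending at $c_0$, the configuration therefore obeys some state. By (b), the feed can now force an inexact package, a contradiction. ■

### 4.4. Time Lower Bounds

Let $A$ be a language decidable in $2^{O(m)}$ time on words of length $m$. By the theorem of Chandra, Kozen and Stockmeyer⁽⁷⁾, $A$ is accepted by an alternating Turing machine in $O(m)$ space. As usual, we may assume that the machine has one tape, has binary branching, and halts within $2^{O(m)}$ steps on every path.

**Lemma 6** *There is an integer $\kappa\ge2$ such that the following can be constructed in polynomial time from a word $u$ of length $m\ge1$.*

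*(a) A program without registers and with at most $\kappa m$ instructions. The player wins from the all-zero state if $u\in A$, and the opponent wins from every state otherwise.*

*(b) For any $1\le q\le m$, a program with $3q$ registers, at most $\kappa q$ instructions and $r=2^k$, where $k=\kappa\lceil m/q\rceil$, together with a state. From this state the player wins if $u\in A$, and the opponent wins otherwise.*

*The same $\kappa$ can be used for the complement of $A$.*

*Proof.* A Boolean gate can be evaluated by a constant number of choice instructions whose relations are functions.

(a) The bits hold a machine configuration, a cyclic counter of $O(m)$ bits, and scratch values that are always written before they are used. Each tape cell takes a constant number of bits, and the machine state is recorded in the scanned cell. The period of the counter exceeds the running time by at least one.

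In each round, the player chooses one bit and the opponent inputs another. If the counter is zero, the initial configuration for $u$ is written. Otherwise the machine makes one step, using the player's bit in an existential state and the opponent's bit in a universal state. A halted machine stays unchanged. The counter is then incremented, and a final choice instruction makes the player lose if the machine has rejected. Since a step is local, $O(m)$ gates suffice.

If $u\in A$, the player avoids rejection in every period. If $u\notin A$, then from any state the play either ends or reaches counter value zero, after which the opponent forces rejection.

(b) A *block* has three registers $\xi_1,\xi_2,\xi_3$, and stores a $k$-bit number $v=\xi_1=\xi_2$. We use the familiar device of letting the opponent supply a result that the player may challenge. Given a bit $b$, perform the following instructions.

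1. Input a bit $a$, load $\xi_3$, and audit $\xi_1+\xi_2+\xi_3=r-1+ra-b$.
2. Load $\xi_1$ and $\xi_2$, and audit $\xi_1+\xi_3=r-1$ and $\xi_2+\xi_3=r-1$.

The constants lie strictly between $0$ and $\delta$, since $r\ge4$. To pass the audits, the opponent must leave

$$\xi_1=\xi_2=r-1-\xi_3=2v+b-ra.\tag{5}$$

This is possible exactly when $a$ is the leading bit of $v$. Hence the opponent has exactly one way to pass, and it shifts $b$ into the block and $a$ out of it. Chaining $q$ blocks gives a queue of $qk\ge\kappa m$ bits that advances by one position per round.

We let the tape, encoded as in (a) and padded with blanks, circulate through this queue. Here $\kappa$ is a sufficiently large multiple of the number of bits per cell. A finite control receives the outgoing bits, buffers a few consecutive cells, and supplies the incoming bits. Whenever the scanned cell is in the middle of the buffer, it performs one machine step as in (a). It makes the player lose upon rejection. This control needs only a constant number of instructions. The required state holds the initial tape for $u$.

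For the complement, exchange existential with universal states, and acceptance with rejection. ■

**Theorem 2** *SUSTAIN_U is EXPTIME-complete and SUSTAIN_D is coNP-complete. Both statements remain true for narrow instances.*

*Proof.* SUSTAIN_U is in EXPTIME by Lemma 1. By padding, every language in EXPTIME reduces to one decidable in $2^{O(m)}$ time. Translate the program of Lemma 6(a) with $r=1$. By Lemma 5(a) and (c), the resulting narrow instance has a safe configuration exactly when $u\in A$.

By Theorem 1, SUSTAIN_D has a negative answer exactly when some configuration has no exact package. Such a configuration can be checked in polynomial time by Lexico_FDP(D), so the problem is in coNP.

For hardness, we use the NP-complete restriction of 3SAT in which each clause has only positive or only negative literals⁽¹⁴⁾. Apply Lemma 3 with $r=1$ and one switch slot per variable. A clause on a set $P$ of variables gives the pattern $(P,\emptyset,0,0)$ if it is positive, and $(P,\emptyset,|P|,0)$ if it is negative. There are no other patterns. If a configuration has no exact package, its heads satisfy every clause. Conversely, filling both layers according to a satisfying assignment gives a configuration with no exact package. ■

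We now show that even one optimal choice is hard.

**Theorem 3** *There are constants $\varepsilon>0$ and $n_0$ with the following property. Consider a deterministic algorithm which, given an upright instance and an initial configuration, outputs the first package of an optimal rule.*

*(a) If it is correct on narrow instances, it takes more than $2^{\varepsilon n}$ steps on infinitely many of them.*

*(b) For each fixed $n\ge n_0$, if it is correct on instances with $n$ slots, it takes more than $T^{\varepsilon n}$ steps on infinitely many of them.*

*Proof.* By the time hierarchy theorem⁽¹⁵⁾, some language $A$ is decidable in $2^{O(m)}$ time but not in $O(2^m)$ time. Given $u$, take the programs and initial states of Lemma 6 for $A$ and for its complement. We use part (a) of the lemma, with $r=1$, for (a), and part (b) for (b). The player wins exactly one of the two programs, which we call *good*.

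Translate the programs on disjoint data slots. Add a place $s$ of polarity 0. For each program, add a move with $e=0$, $\mathrm{In}=\{s\}$ and $\mathrm{Clr}=\emptyset$, whose Out is the place $c_0$ of that program. Apply Lemma 3 to all patterns together. In the initial configuration, all switch slots are mixed and the register heads agree with the initial states. The marked places are $s$ and the places of the initial bit values.

This configuration is $\delta$-safe, since the system can mark $c_0$ of the good program and use Lemma 5(a). So the first package of an optimal rule is acceptable, and it must come from one of the two new moves.

Suppose that this package does not touch $c_0$ of the good program. Under an alternating feed, $s$ is then unmarked forever, and no pattern of the good program ever applies. The slots of the other program obey its initial state. By Lemma 5(b), the feed can force an unacceptable package, contrary to optimality. Thus the first package touches the place $c_0$ of the good program only, and so decides whether $u\in A$.

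For a suitable constant $\kappa'$, the instance has at most $\kappa'm$ slots in case (a), and at most $\kappa'q$ slots in case (b). Put $\varepsilon=1/(2\kappa\kappa')$ and $n_0=6\kappa\kappa'$.

In case (a), the instance is narrow and is constructed in polynomial time. Also $2^{\varepsilon n}\le2^m$.

In case (b), take $q=\lfloor n/\kappa'\rfloor\ge n/(2\kappa')$, ignore the finitely many words with $m<q$, and add filler slots to obtain exactly $n$ slots. For fixed $n$,

$$T=O(r)=O\big(2^{2\kappa\kappa'm/n}\big).$$

The instance can be written in $O(T^3)+m^{O(1)}=O(2^m)$ time, and $T^{\varepsilon n}=O(2^m)$.

In either case, an algorithm that exceeded the stated bound on only finitely many instances would decide $A$ in $O(2^m)$ time, a contradiction. ■

By Lemma 1, both bounds are tight up to the value of $\varepsilon$.

The bound $2n+1$ of Theorem 1 also fails exponentially for the upright type. Take a program that increments an $m$-bit counter and makes the player lose on overflow. It gives a narrow instance with $n=O(m)$ slots and no safe configuration. Yet, starting from counter value zero, the simulation of Lemma 5(a) guarantees $2^{\Omega(n)}$ consecutive exact packages.

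## 5. Numerical Example

The effect of Lemma 4 already appears in a small upright system. Let $n=5$, $T=165$ and

$$W_1=\{20,40\},\quad W_2=\{30,60\},\quad W_3=\{125\},\quad W_4=\{95\},\quad W_5=\{85\}.$$

An exact package has exactly one item from slot 3, 4 or 5. Accordingly, it has weight 40, 70 or 80 from slots 1 and 2.

Call slot 1 *dead* if $(b_1,w_1)=(20,40)$, and slot 2 *dead* if $(b_2,w_2)=(30,60)$. Otherwise the slot is *live*. A live slot 1 can release weight 40, and a live slot 2 can release weight 60. A dead slot becomes live when only its booster is released. Consider the following rule, KEEP.

| Live slots | From slot 1 | From slot 2 | Remaining item |
|---|---|---|---|
| 1 and 2 | 40 | 0 | 125 |
| 1 only | 40 | 30 | 95 |
| 2 only | 20 | 60 | 85 |

Each of its packages is exact and leaves a live slot. So KEEP also minimizes the surplus at every operation, and differs from Lexico_FDP(U) only in how it breaks ties. As in Ref. (1), a new item has duration 1, and its duration grows by one per operation.

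**Theorem 4** *Start this system with a live slot, and draw new weights independently and uniformly from the sets $W_i$. Under KEEP, every package is exact, and almost surely every item is eventually packed. Under Lexico_FDP(U), almost surely only finitely many packages are exact, and eight items stay in the hoppers forever.*

*Proof.* If both slots are dead, their possible total contributions are $0,20,30,50,60,90,110$ and $150$. The unique lightest package is then $85+85=170$. It leaves the configuration unchanged, so Lexico_FDP(U) repeats it forever. Until this happens, its packages are exact.

Consider a feed that leaves two different weights in slots 1 and 2 whenever they are touched. Every exact package touches slot 1, and it also touches slot 2 if slot 1 is dead. If slot 1 holds $(40,20)$, an exact package makes it dead. Hence, within three operations, each of the two slots holds two different weights.

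From then on, the exact packages are as follows.

- If both slots are live, the only one is $40+125$, and slot 1 dies.
- If only slot 2 is live, the only one is $20+60+85$, and the slots exchange their status.
- If only slot 1 is live, $40+30+95$ exchanges their status, while $40+125$ leaves both dead.

Suppose that at least six exchanges have occurred in a row and only slot 1 is live. The booster items of weights 30 and 95 have durations 2 and 4, while that of weight 125 has duration at least 7. So Lexico_FDP(U) chooses $40+125$. This feed therefore makes both slots dead within 12 operations, whatever the initial durations are. In each block of 12 operations, the random weights follow it with conditional probability at least $2^{-48}$. Thus both slots almost surely die.

The same feed leads KEEP into the cycle of exchanges, which releases the boosters of slots 1, 2, 4 and 5. Feeding 20 to slot 1 after the package $40+30+95$ then makes both slots live, and slot 3 is used. So, under KEEP, every booster is almost surely released infinitely often. ■

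## 6. Conclusions

In this paper, we studied the largest surplus in a series of packing operations, when each slot is fed from its own known set of weights. For the diagonal type, the known $O(nT)$ time algorithm is an optimal rule. For the upright type, the worst-case time of a deterministic optimal rule is $T^{\Theta(n)}$ for each large fixed $n$, and $2^{\Theta(n)}$ for narrow instances. Thus the dynamic programming over all configurations is optimal up to the constant in the exponent, and the constructional constraint of slots alone separates a pseudo-polynomial problem from a provably exponential one.

The lower bounds are asymptotic, and their constants are far from the sizes of actual weighers. They use sets $W_i$ that depend on the slot, and they allow unbounded durations. We leave open the case of a common set of weights, the case of a hard limit on durations, and the complexity of approximating the best accomplished rate under random weights.
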